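# Arithmetical completeness of first-order logics of proofs with the ω-rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Logic of Proofs is complete for its interpretation in Peano arithmetic (PA), but the first-order logic of finitary proofs has no recursive axiomatization. In this paper we show that the ω-rule restores completeness. Justification terms will denote recursively enumerable families of derivations, each family having bounded rank and bounded nesting of the ω-rule. For every finite constant specification we prove Soundness and Completeness Theorems over PA for the first-order logic of proofs FOLP, for its extension FOLPb by the explicit Barcan Formula, and for FOJT45. The proof predicates are fixed in advance. The operations on proofs are the natural ones, enlarged at finitely many arguments; for normal sentences of FOLP and FOLPb no enlargement is needed. For FOLP the ω-rule need not be nested, and PA with all true $\Pi_1$ sentences is the least extension of PA over which completeness holds. Exact ω-proof semantics for first-order S4 and for intuitionistic predicate logic follow.

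## 1 Introduction

Justification logics replace the modal assertion $\Box\varphi$ by assertions $t{:}\varphi$, in which a term $t$ names a reason for $\varphi$. In Artemov's Logic of Proofs, LP, the reasons are proofs in arithmetic. Two theorems of [2] support this reading. The Realization Theorem says that the boxes in any theorem of S4 can be replaced by terms so as to give a theorem of LP. The Arithmetical Completeness Theorem says that LP, with a finite constant specification, proves exactly the formulas that hold under all arithmetical interpretations respecting that specification. Together they give S4, and so intuitionistic propositional logic, an exact provability semantics.

Only the first of these theorems has been carried over to first-order logic. Artemov and Yavorskaya showed that the first-order logic of proofs in PA is not recursively axiomatizable [3]. They later introduced the system FOLP, proved that it realizes first-order S4, and gave it three sound provability semantics. They also showed that it is complete for none of them [4]. The completeness theorems obtained since then concern abstract models [8, 9, 16].

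Our starting point is a remark of Fitting and Salvatore [9]. They obtain a constant domain logic FOLPb by adding to FOLP an operation $\mathsf b$ and the axiom

$$\forall y\; t{:}_{Xy}\varphi\;\to\;\mathsf b(t){:}_X\forall y\varphi ,$$

and they observe that this axiom resembles the ω-rule. They also study FOJT45, the first-order logic with negative introspection. Neither system is given an arithmetical semantics there.

The purpose of this paper is to take the remark literally. We interpret terms as *ω-proofs*: recursively enumerable families of arithmetical derivations, with a bound on rank and a bound on the nesting of the ω-rule. For each of FOLP, FOLPb and FOJT45, and each finite constant specification, we show that a sentence is a theorem if and only if PA proves it under every interpretation respecting the specification (Theorem 8.1).

The propositional theorem in [2] builds a new proof predicate and new operations for each unprovable formula. Here the proof predicates are fixed, and the natural operations are enlarged at only finitely many arguments. For normal sentences of FOLP and FOLPb, the kind produced by realization, the natural operations themselves suffice. Combined with [4], this gives exact semantics for first-order S4 and intuitionistic predicate logic (Corollary 10.1).

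We also determine how far one must go beyond finitary proofs. FOLP is complete for proofs of theorems of a theory $T\supseteq\mathrm{PA}$ exactly when $T$ proves every true $\Pi_1$ sentence (Theorem 9.1). The Barcan operation requires more: it does not exist on the ω-proofs of any fixed nesting depth (Proposition 9.3).

Several ingredients come from earlier work. Embedding a model into arithmetic by a fixed point is the method of [2]. Our intermediate models are versions of Mkrtychev models [14, 8], obtained by the Hilbert–Bernays arithmetization of the completeness theorem [6, 10]. Finitely nested ω-rules are familiar from Japaridze's provability logic; see [5, 7]. In the propositional setting, Kuznets and Studer [13] treat infinite constant specifications by weakening the notion of interpretation. Aguilera and Fernández-Duque [1] interpret negative introspection arithmetically in a different propositional system.

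## 2 Three logics: Language and axiom systems

**Definition 2.1 (Language).** We call the individual variables $x,y,\dots$ *basic variables*. Terms and formulas are given by the following grammar, where $p$ is a justification variable, $c$ is a justification constant, and $X$ is a finite set of basic variables:

$$t::=p\mid c\mid t\cdot t\mid t+t\mid\ !t\mid \mathsf{gen}_x(t)\mid \mathsf b(t)\mid\ ?t,$$

$$\varphi::=Px_1\dots x_n\mid\bot\mid\varphi\to\varphi\mid\forall x\varphi\mid t{:}_X\varphi .$$

Only FOLPb has $\mathsf b$, and only FOJT45 has $?$. We write $\neg\varphi$ for $\varphi\to\bot$ and $t{:}\varphi$ for $t{:}_\emptyset\varphi$. The notation $Xy$ means $X\cup\{y\}$, where $y\notin X$.

**Definition 2.2 (Substitution).** The set $fv(t{:}_X\varphi)$ of free variables is $X$. If $x\notin X$, substitution for $x$ leaves $t{:}_X\varphi$ unchanged. If $x\in X$, then $(t{:}_X\varphi)[y/x]$ is $t{:}_{X[y/x]}\varphi[y/x]$. In this case $y$ is free for $x$ provided that it is free for $x$ in $\varphi$ and $y\notin fv(\varphi)\setminus X$. Subscripts of $\mathsf{gen}$ are never affected. The other clauses are classical.

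**Definition 2.3 (Axiom systems).** FOLP has modus ponens and generalization as rules, and the schemes A1–A3 and B1–B5 below as axioms. FOLPb adds Bb to FOLP, and FOJT45 adds B6 to FOLP.

| | |
|---|---|
| **A1** | the usual axiom schemes of classical predicate logic |
| **A2** | $t{:}_{Xy}\varphi\to t{:}_X\varphi$, if $y\notin fv(\varphi)$ |
| **A3** | $t{:}_X\varphi\to t{:}_{Xy}\varphi$ |
| **B1** | $t{:}_X\varphi\to\varphi$ |
| **B2** | $t{:}_X(\varphi\to\psi)\to(s{:}_X\varphi\to(t\cdot s){:}_X\psi)$ |
| **B3** | $t{:}_X\varphi\to(t+s){:}_X\varphi$ and $s{:}_X\varphi\to(t+s){:}_X\varphi$ |
| **B4** | $t{:}_X\varphi\to\ !t{:}_X\,t{:}_X\varphi$ |
| **B5** | $t{:}_X\varphi\to\mathsf{gen}_x(t){:}_X\forall x\varphi$, if $x\notin X$ |
| **Bb** | $\forall y\;t{:}_{Xy}\varphi\to\mathsf b(t){:}_X\forall y\varphi$ |
| **B6** | $\neg t{:}_X\varphi\to\ ?t{:}_X\neg t{:}_X\varphi$ |

A *constant specification* $\mathcal{CS}$ is a set of formulas $c{:}\alpha$ with $\alpha$ an axiom. We write $\vdash_{\mathcal{CS}}$ for provability with the members of $\mathcal{CS}$ as further axioms.

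**Definition 2.4 (Normal formula).** An occurrence of a subformula is *negative* if it lies within an odd number of antecedents of implications, and *positive* otherwise. A formula is *normal* if $t$ is a justification variable whenever $t{:}_X\psi$ occurs negatively in it.

**Conventions and Notation.** Numerals may be substituted for free variables, by the rules of Definition 2.2. An *instance* of a formula always means the result of substituting numerals for zero or more of its free variables. It is *closed* if no free variables remain. We write $N(\chi)$ for the set of numerals in $\chi$. If $t{:}_X\chi$ occurs in an instance of a formula, then $N(\chi)\subseteq X$.

## 3 Proofs with the ω-Rule

The language of arithmetic has $\bot,\to,\forall,=,0,S,+,\times$ and a function symbol $\mathrm{sub}$. Its variables are the basic ones and infinitely many *auxiliary* ones.

We make Feferman's dot notation part of the syntax. If $\theta$ is a formula and $X$ is a finite set of basic variables and numerals, then the *quotation* $\ulcorner\theta\urcorner_X$ is a term. Its free variables are the variables in $X$, and numerals are substituted in it as in Definition 2.2. This convention will make our translations commute literally with substitution of numerals.

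Let $\#\theta$ be the Gödel number of $\theta$. The symbol $\mathrm{sub}$ denotes a primitive recursive function with $\mathrm{sub}(\#\theta,\#x,n)=\#\theta[n/x]$. Its defining axiom belongs to PA and to the fragments $\mathrm I\Sigma_r$, $r\ge1$.

Inside a formal derivation a quotation is only an abbreviation. It stands for the term obtained from the numeral of $\#\theta$ by applying $\mathrm{sub}(\cdot,\#x,x)$ for each variable $x\in X$ in turn. Substitutions for distinct variables commute. Hence expanding abbreviations commutes with substitution of numerals up to $\mathrm I\Sigma_1$-provable equivalence, and $\mathrm I\Sigma_1$ verifies this.

The *size* of a formula is the number of occurrences of $\to$ and $\forall$ outside quotations. We call a formula $\Sigma_n$ if it is PA-equivalent to a $\Sigma_n$ formula, and we identify syntactic objects with their codes. The following standard facts will be used [10, 11].

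* **(S1)** PA proves that every true $\Sigma_1$ sentence, in the literal syntactic sense, is provable in $\mathrm I\Sigma_1$. Löb's Theorem holds for $\mathrm I\Sigma_r$ and its provability predicate $\mathrm{Pr}_r$: if $\mathrm I\Sigma_r\vdash\mathrm{Pr}_r(\Lambda)\to\Lambda$, then $\mathrm I\Sigma_r\vdash\Lambda$.
* **(S2)** For each $r$ there is a truth definition for formulas of size at most $r$ whose Tarski clauses PA proves. An open formula counts as true if its universal closure is. PA proves that a formula of size at most $r$ is true whenever it is derivable in $\mathrm I\Sigma_r$ from the closures of true formulas of size at most $r$.
* **(S3)** The parameter theorem and the recursion theorem for the recursively enumerable sets $W_e$ are provable in $\mathrm I\Sigma_1$. By padding, the resulting index functions can be taken injective and with disjoint ranges.

An application of the ω-rule must say where its premises are proved. We let it cite an enumerated family of derivations in which the rule is nested less deeply. Such families will also be our multi-conclusion proofs.

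**Definition 3.1 (ω-proof).** An *ω-proof* is a triple $\pi=(k,r,e)$ of numbers with $r\geq1$. We call $k$ its *level*, $r$ its *rank*, and $W_e$ its *list*. An *ω-inference* is a pair $(\forall x\eta,\rho)$ consisting of a formula and an ω-proof.

A *derivation* consists of a formula $\theta$, called its conclusion, a finite set of ω-inferences, and an ordinary PA-derivation of $\theta$ from the closures of the formulas in these inferences. It *fits* $(k,r)$ if:

* the ordinary derivation uses only the arithmetical axioms of $\mathrm I\Sigma_r$;
* $\theta$ and the formulas of the ω-inferences have size at most $r$;
* every ω-proof cited in the ω-inferences has level less than $k$ and rank at most $r$.

We write $D(\pi)$ for the set of derivations in the list of $\pi$ that fit $(k,r)$.

**Definition 3.2 (Conclusions).** The following notions are defined by recursion on level. An ω-inference $(\forall x\eta,\rho)$ is *valid* if $\eta[n/x]\in C(\rho)$ for every $n$. A derivation is *correct* if all its ω-inferences are valid. The set $C(\pi)$ consists of all instances of conclusions of correct members of $D(\pi)$.

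Let $\mathrm{Prf}_k(u,v)$ be the direct formalization of "$u$ is an ω-proof of level $k$ and $v\in C(u)$", written without quotations and with auxiliary variables only. The set $D(\pi)$ is recursively enumerable uniformly in $\pi$. So, by induction on $k$, $\mathrm{Prf}_k$ is $\Sigma_{2k+1}$. For $\pi$ of level $k$ we put

$$[\pi]_X\theta\ :=\ \forall u\forall v\,\big(u=\pi\to(v=\ulcorner\theta\urcorner_X\to\mathrm{Prf}_k(u,v))\big),$$

where $u$ and $v$ are fixed auxiliary variables. This formula says that $\pi$ proves $\theta$ at the current values of the variables in $X$. Its size depends on $k$ only. In particular it does not depend on the rank of $\pi$.

**Lemma 3.3 (Reflection).** *For all $\pi$, $X$ and $\theta$, $\mathrm{PA}\vdash[\pi]_X\theta\to\theta$.*

*Proof.* Let $r$ be the rank of $\pi$. We show by induction on $k$ that PA proves the following: if $\rho$ has level $k$ and rank at most $r$, then all members of $C(\rho)$ have size at most $r$ and are true.

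Consider a correct member of $D(\rho)$. By the induction hypothesis the premises of its ω-inferences, if there are any, are true. So the formulas of these inferences are true. By (S2) the conclusion is true, and so are its instances.

Now if $\theta$ has size greater than $r$, then PA refutes $[\pi]_X\theta$. Otherwise the Tarski clauses give the result. ∎

**Lemma 3.4 (Proving true formulas).** *If $\gamma(\vec z)$ is $\Sigma_{2k+1}$, there is an ω-proof $U$ of level $k$ such that PA proves: for all $\vec n$, $\gamma(\vec n)$ holds if and only if $\gamma[\vec n/\vec z]\in C(U)$.*

*Proof.* Let $U$ list all derivations and have a sufficiently large rank $r$. The implication from right to left is Lemma 3.3. We prove the converse by induction on $k$. For $k=0$ it follows from (S1), once $r$ bounds the size of $\gamma$ and $\mathrm I\Sigma_r$ proves $\gamma$ equivalent to its $\Sigma_1$ form.

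For $k>0$, let $\gamma$ be equivalent to $\exists y\forall x\,\delta(\vec z,y,x)$, where $\delta$ is $\Sigma_{2k-1}$. Let $U'$ be given for $\delta$ by the induction hypothesis. Choose $r$ so that $\mathrm I\Sigma_r$ proves this equivalence, and so that $r$ bounds the rank of $U'$ and the sizes of $\gamma$ and $\forall x\delta$. Reason in PA. If $\gamma(\vec n)$ holds, then for some $m$ the ω-inference $(\forall x\,\delta(\vec n,m,x),U')$ is valid. From its formula we derive $\gamma[\vec n/\vec z]$ in $\mathrm I\Sigma_r$. ∎

Next we describe what each operation should do to sets of conclusions.

**Definition 3.5 (Operations on sets).** For sets $A,B$ of formulas let

$$\begin{aligned}
F_+(A,B)&=A\cup B,\\
F_\cdot(A,B)&=\{\beta\mid \beta\ne\bot\text{ and }(\alpha\to\beta)\in A\text{ for some }\alpha\in B\},\\
F_{\mathsf{gen}_x}(A)&=\{\forall x\alpha\mid\alpha\in A\},\\
F_{\mathsf b}(A)&=\{\forall x\alpha\mid x\text{ is basic and }\alpha[n/x]\in A\text{ for all }n\},\\
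F_!(A)&=\{[\pi]_X\alpha\mid\alpha\in A,\ X\text{ a finite set of numerals}\},\\
F_?(A)&=\{\neg[\pi]_X\alpha\mid\alpha\notin A,\ X\text{ a finite set of numerals}\}.
\end{aligned}$$

In the last two lines $\pi$ is the ω-proof to which the operation is being applied.

Each $F_f$ preserves closure under instances. By Lemma 3.3 no ω-proof proves $\bot$, so its exclusion from $F_\cdot$ loses nothing. The exclusion will be convenient in Section 7.

**Proposition 3.6 (Natural operations).** *For each operation symbol $f$ there is a primitive recursive operation on ω-proofs, also written $f$, with the following properties.*

1. *The operations are injective and have pairwise disjoint ranges.*
2. *The level of $f(\vec\pi)$ is the greatest level of an argument, increased by one if $f$ is $\mathsf b$ or $?$.*
3. *For any fixed levels, PA proves that $C(f(\vec\pi))=F_f(C(\vec\pi))$ for all arguments $\vec\pi$ of these levels.*

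*Proof.* Item 2 specifies the levels. We give the lists and ranks; item 1 is then obtained from (S3). Let $r$ be the greatest rank of an argument.

* $\pi+\rho$ lists $D(\pi)\cup D(\rho)$ and has rank $r$.
* $\pi\cdot\rho$ has rank $r$. Suppose $\alpha\to\beta$ is an instance of the conclusion of $d_1\in D(\pi)$, $\alpha$ is an instance of the conclusion of $d_2\in D(\rho)$, and $\beta\neq\bot$. Then we list all derivations of $\beta$ whose ω-inferences are those of $d_1$ and $d_2$ together.
* $\mathsf{gen}_x(\pi)$ has rank $r+1$. If $\alpha$ is an instance of the conclusion of $d\in D(\pi)$, we list all derivations of $\forall x\alpha$ with the same ω-inferences as $d$.
* $\mathsf b(\pi)$ has rank $r+1$. For every $\forall x\alpha$ with $x$ basic, we list the derivations of $\forall x\alpha$ that have exactly one ω-inference, namely $(\forall x\alpha,\pi)$.
* For $!\pi$, with $\pi$ of level $k$, take $U$ from Lemma 3.4 for the formula $\mathrm{Prf}_k$. Suppose $\mathrm{Prf}_k(\pi,\#\alpha)$ is an instance of the conclusion of $d\in D(U)$, and $X$ is a finite set of numerals. Then we list all derivations of $[\pi]_X\alpha$ with the same ω-inferences as $d$. The rank is the larger of the rank of $U$ and the size of $[\pi]_X\alpha$.
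* $?\pi$ is defined in the same way, with the $\Sigma_{2k+3}$ formula $\neg\mathrm{Prf}_k$ and the conclusion $\neg[\pi]_X\alpha$.

Whenever a clause calls for derivations of a formula, at least one of them fits the new level and rank. The only exception is the clause for $\mathsf b$ when $\alpha$ has size greater than $r$, and there the inference is invalid.

A listed derivation is correct exactly when those from which it was formed are correct. For $\mathsf b$, it is correct exactly when the displayed inference is valid. Item 3 follows, using closure under instances and, for $!$ and $?$, Lemma 3.4. This reasoning is uniform in the ranks and lists of the arguments, so it can be carried out in PA. ∎

## 4 Semantics

As in [2], an interpretation includes a choice of operations on proofs. We require each operation to prove at least what the natural one proves.

**Definition 4.1 (Interpretation).** An *interpretation* $*$ provides:

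* an ω-proof for each justification variable and constant;
* for each operation symbol $f$ of the logic, a computable operation $f^*$ on ω-proofs such that $\mathrm{PA}\vdash C(f(\vec\pi))\subseteq C(f^*(\vec\pi))$ for each tuple $\vec\pi$;
* for each $n$-place predicate symbol $P$, a formula $P^*(z_1,\dots,z_n)$ with no quotations, no other free variables, and only auxiliary bound variables.

It extends to terms by $f(\vec t\,)^*=f^*(\vec t^{\,*})$. On formulas it commutes with $\bot$, $\to$ and $\forall$, and

$$(P\vec x)^*=P^*(\vec x),\qquad (t{:}_X\varphi)^*=[t^*]_X\varphi^* .$$

The same clauses translate instances, and $(\varphi[n/x])^*$ is literally $\varphi^*[n/x]$.

**Definition 4.2 (Kinds of interpretation).** An interpretation is:

* a *$\mathcal{CS}$-interpretation* if PA proves the translation of each member of $\mathcal{CS}$;
* *natural* if $f^*=f$ for every $f$;
* *almost natural* if $f^*(\vec\pi)=f(\vec\pi)$ for all but finitely many pairs $(f,\vec\pi)$;
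* *of level one* if all justification variables and constants denote ω-proofs of level 1.

Natural interpretations alone cannot give completeness for all sentences, since they validate $(p+q){:}P\to(q+p){:}P$. To see that this is not a theorem, read $t{:}_X\psi$ as false when $t$ is $p$, $q$ or $q+p$. Otherwise read it as $\psi$, universally quantified over its free variables outside $X$. All axioms and constant specifications hold under this reading, and the sentence fails when $P$ is true.

## 5 Soundness

**Theorem 5.1 (Soundness).** *In each of the three logics, and for any $\mathcal{CS}$, if $\vdash_{\mathcal{CS}}\varphi$, then $\mathrm{PA}\vdash\varphi^*$ for every $\mathcal{CS}$-interpretation.*

*Proof.* By induction on derivations. The rules and the members of $\mathcal{CS}$ are immediate. For the axioms we reason in PA. When the variables of $X$ have values $\vec n$, the formula $(t{:}_X\psi)^*$ says that $(\psi[\vec n/X])^*\in C(t^*)$.

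For A1 we need two facts. The first is $fv(\psi^*)\subseteq fv(\psi)$, which is clear. The second is that $(\psi[y/x])^*$ is equivalent to $\psi^*$ with $y$ put for $x$, when $y$ is free for $x$. This follows by induction on $\psi$. At a subformula $t{:}_X\chi$ with $x\in X$, the proviso of Definition 2.2 ensures that both quotations denote the translation of the same instance of $\chi$.

In A2 the two quotations have the same value. A3 holds because $C(t^*)$ is closed under instances. B1 is Lemma 3.3. The same lemma shows that the two premises of B2 are contradictory when $\psi^*$ is $\bot$.

All remaining cases follow from Proposition 3.6(3) and the inclusion in Definition 4.1. For B5 and Bb the quantified variable is outside $X$, so substitution for $X$ commutes with the quantifier. For B4 and B6 we use the identity $([\pi]_X\theta)[\vec n/X]=[\pi]_{\{\vec n\}}(\theta[\vec n/X])$. ∎

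## 6 Models Definable in Arithmetic

In this section and the next we fix one of the three logics, a finite constant specification $\mathcal{CS}$, and a sentence $\varphi$. Let $\Phi$ be the finite set of subformulas of members of $\mathcal{CS}\cup\{\varphi\}$, counting $\psi$ as a subformula of $t{:}_X\psi$. Let $\mathcal T$ be the finite set of terms and subterms occurring in $\Phi$.

The instances of members of $\Phi$ are called *relevant*. They form a set $\mathrm{Rel}$ closed under subformulas and instances. We apply Definition 3.5 to justification formulas as well, with $t{:}_X$ in place of $[\pi]_X$.

**Definition 6.1 (Model).** A *model* consists of a set $V$ of closed relevant formulas and sets $E(t)\subseteq\mathrm{Rel}$, for $t\in\mathcal T$, meeting the following conditions. The first two concern closed relevant formulas.

* **M1.** $\bot\notin V$; $(\chi\to\psi)\in V$ iff $\chi\notin V$ or $\psi\in V$; and $\forall x\chi\in V$ iff $\chi[n/x]\in V$ for all $n$.
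* **M2.** $t{:}_X\chi\in V$ iff $\chi\in E(t)$.
* **M3.** Each $E(t)$ is closed under instances, and its closed members belong to $V$.
* **M4.** If $f(\vec s)\in\mathcal T$, then $F_f(E(\vec s))\cap\mathrm{Rel}\subseteq E(f(\vec s))$.

The model is *sharp* if equality always holds in M4. A *PA-model* is a tuple of arithmetical formulas that PA proves to define a model. A *sharp PA-model* is defined likewise.

**Lemma 6.2 (Model existence).** *Suppose $\nvdash_{\mathcal{CS}}\varphi$. There is a PA-model in which every $E(t)$ is $\Sigma_2$, such that PA proves $\mathcal{CS}\subseteq V$ and it is true that $\varphi\notin V$.*

*Proof.* For this proof only, treat the numerals as additional variables of the logic. The enlargement is conservative, since the numerals in a derivation can be renamed to unused basic variables. Call a set *consistent* if no negated finite conjunction of its members is provable from $\mathcal{CS}$.

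PA proves that the empty set is consistent. Indeed, erase all quantifiers and justification operators, and make all predicate atoms true. Then all axioms and members of $\mathcal{CS}$ become true, and the rules preserve truth.

Enumerate the formulas $\forall x_i\chi_i$ with $x_i$ basic. Choose, primitive recursively, distinct numerals $n_i$ such that $n_i$ does not occur in $\chi_0,\dots,\chi_i$. Form the Henkin formulas $\chi_i[n_i/x_i]\to\forall x_i\chi_i$. The usual argument shows that adding them preserves the consistency of $\emptyset$ and of $\{\neg\varphi\}$. It applies here because $x_i$ is free for $n_i$ in $\chi_i[n_i/x_i]$, and substituting it back gives $\chi_i$.

Start with the Henkin formulas and run through all formulas, beginning with $\neg\varphi$. Add each formula that keeps the set consistent. This recursion asks only $\Pi_1$ questions, so the resulting set $H$ has a $\Sigma_2$ definition. PA proves that $H$ is maximal consistent. Since $\varphi$ is unprovable, it is true that $\neg\varphi\in H$.

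Let $V$ be the set of closed relevant members of $H$, and put

$$E(t)=\{\chi\in\mathrm{Rel}\mid t{:}_{N(\chi)}\chi\in H\}.$$

We verify the conditions in PA. Clearly $\mathcal{CS}\subseteq V$. Numerals are free for every variable in a relevant formula, so M1 follows from maximality and the Henkin formulas. By A2 and A3, for relevant $\chi$ and any finite set of numerals $X\supseteq N(\chi)$,

$$t{:}_X\chi\in H\iff\chi\in E(t).\tag{1}$$

This gives M2.

For M3, let $\chi\in E(t)$ and $N=N(\chi)$. Generalize the axiom $t{:}_N\chi\to t{:}_{Ny}\chi$ on $y$ and instantiate with $n$. We obtain $t{:}_N\chi\to t{:}_{N\cup\{n\}}\chi[n/y]$, so $\chi[n/y]\in E(t)$. The closed members of $E(t)$ are in $V$ by B1.

For $\cdot,+,!,\mathsf{gen}_x,?$, condition M4 follows from (1) and B2, B3, B4, B5, B6 respectively. For $\mathsf b$, suppose $\forall y\chi$ is relevant and $\chi[n/y]\in E(t)$ for every $n$. Put $N=N(\chi)$. By (1), each $t{:}_{N\cup\{n\}}\chi[n/y]$ is in $H$. A Henkin formula gives $\forall y\,t{:}_{Ny}\chi\in H$, and Bb gives $\forall y\chi\in E(\mathsf b(t))$. ∎

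When $\varphi$ is normal, we can discard all evidence for compound terms that the operations do not force. The argument adapts Mkrtychev's comparison of his two truth definitions [14] and the use of minimal evidence in [12].

**Lemma 6.3 (Sharp models).** *Suppose the logic is FOLP or FOLPb, $\varphi$ is normal, and $\nvdash_{\mathcal{CS}}\varphi$. There is a sharp PA-model $(V',E')$ in which $E'(t)$ is $\Sigma_2$ for every variable or constant $t\in\mathcal T$, such that PA proves $\mathcal{CS}\subseteq V'$ and it is true that $\varphi\notin V'$.*

*Proof.* Take $(V,E)$ from Lemma 6.2, and define $E'$ by recursion on terms.

* $E'(p)$ consists of the members of $E(p)$ that are instances of subformulas occurring negatively in $\varphi$.
* $E'(c)$ consists of the instances of those $\alpha$ with $c{:}\alpha\in\mathcal{CS}$.
* $E'(f(\vec s))=F_f(E'(\vec s))\cap\mathrm{Rel}$.

The sets in the first two clauses are $\Sigma_2$, and all the sets are closed under instances. Since $?$ is absent, each $F_f$ is monotone. So $E'(t)\subseteq E(t)$, by induction on $t$.

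Define $V'$ by recursion on formulas, and say that $\chi$ *holds* if all its closed instances are in $V'$. On predicate atoms $V'$ agrees with $V$. Connectives and quantifiers are evaluated by M1. Finally,

$$t{:}_X\chi\in V'\iff \chi\in E'(t)\text{ and }\chi\text{ holds}.\tag{2}$$

Both recursions have finitely many stages, so they produce arithmetical formulas. Each induction below also has finitely many steps, and is carried out in PA.

*Claim 1. Let $\chi$ be a closed instance of a subformula occurrence in $\varphi$. If the occurrence is negative, $\chi\in V$ implies $\chi\in V'$. If it is positive, $\chi\in V'$ implies $\chi\in V$.*

We use induction on the occurrence. Only the case $\chi=t{:}_X\psi$ needs comment. If the occurrence is positive and $\chi\in V'$, then $\psi\in E'(t)\subseteq E(t)$, so $\chi\in V$. If it is negative and $\chi\in V$, then $t$ is a variable by normality, and $\psi\in E'(t)$. The closed instances of $\psi$ are in $V$ by M3, hence in $V'$ by the induction hypothesis. So $\chi\in V'$.

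*Claim 2. If $c{:}\alpha\in\mathcal{CS}$, then $\alpha$ holds.*

For A1 this follows from the clauses M1. Among relevant formulas, holding is preserved by instantiation, modus ponens, generalization and the ω-rule, and $\bot$ does not hold. Together with (2) and the definition of $E'$, this covers A3, B2, B3, B5 and Bb. The right side of (2) does not mention $X$, which covers A2. Its second conjunct covers B1. For B4, if $t{:}_X\chi\in V'$, then this closed formula holds and belongs to $F_!(E'(t))$.

*Claim 3. Every member of $E'(t)$ holds.*

We use induction on $t$. For variables apply M3 for $(V,E)$ and Claim 1. For constants apply Claim 2. For $+,\cdot,\mathsf{gen}_x,\mathsf b$ apply the preservation properties just noted. For $!$ apply (2) and the induction hypothesis.

By Claim 3, (2) reduces to M2, and M3 is satisfied. Thus $(V',E')$ is a sharp model with $\mathcal{CS}\subseteq V'$. By Claim 1, $\varphi\notin V$ implies $\varphi\notin V'$. ∎

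## 7 Using Löb's Theorem to Turn Models into Proofs

We want $t^*$ to prove $\chi^*$ exactly when $\chi\in E(t)$. Three circularities stand in the way.

First, $\chi$ may contain $t$, so the list of $t^*$ must mention its own index. The recursion theorem takes care of this. Second, the rank of $t^*$ occurs in $\chi^*$, yet it must be large enough to derive $\chi^*$. We will choose it from data that do not mention it. Third, to derive $\chi^*$ we must know how the terms in $\chi$ behave, and this depends on the existence of the derivations we are constructing. We will assume that these derivations exist, and then remove the assumption by Löb's Theorem.

**Lemma 7.1 (Truth lemma).** *Let $(V,E)$ be a PA-model. Let $\mathcal S$ be $\mathcal T$; if $(V,E)$ is a sharp PA-model, $\mathcal S$ may instead be the set of variables and constants in $\mathcal T$. Suppose $E(t)$ is $\Sigma_2$ for every $t\in\mathcal S$. Then there is an almost natural interpretation of level one, natural under the second choice of $\mathcal S$, such that for every $\psi(\vec x)\in\Phi$, PA proves*

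$$\forall\vec n\,\big(\psi^*(\vec n)\leftrightarrow\psi[\vec n/\vec x]\in V\big).\tag{3}$$

*Proof.* We divide the argument into five steps.

**Step 1: The translation.** Fix an auxiliary variable $w$ different from $u$. For the $i$th predicate symbol $P$, let $P^*(z_1,\dots,z_m)$ be

$$\forall w\,\big((i=i\wedge z_1=z_1\wedge\dots\wedge z_m=z_m)\to V_P(\vec z)\big),$$

where $V_P(\vec n)$ expresses $P\vec n\in V$. The redundant parts allow $P$ and its arguments to be read off from the translation.

For the moment let $a$ and $r\ge1$ be arbitrary numbers. For $t\in\mathcal S$ let $\rho_t=(1,r,e(a,t))$, where $W_{e(a,t)}=\{d\mid\langle t,d\rangle\in W_a\}$. By (S3) we can make the $\rho_t$ distinct from each other and from all values of the natural operations. Define $t^*$ for $t\in\mathcal T$ by

$$t^*=\begin{cases}\rho_t&\text{if $t$ is a variable or constant,}\\ f(\vec s^{\,*})+\rho_t&\text{if }t=f(\vec s)\in\mathcal S,\\ f(\vec s^{\,*})&\text{if }t=f(\vec s)\notin\mathcal S.\end{cases}$$

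The operations on the right are the natural ones. By Proposition 3.6(1), the map $t\mapsto t^*$ is injective on $\mathcal T$. So the second line prescribes finitely many values of the operations $f^*$ without conflict, and these values meet Definition 4.1. Let $f^*$ agree with $f$ elsewhere. Give the variables and constants outside $\mathcal T$ an ω-proof of level 1 with provably empty list. This is an interpretation of the required kind.

The translation of a relevant formula reveals its main symbol. Predicate atoms become formulas beginning with $\forall w$, justification formulas become formulas beginning with $\forall u$, and quantified formulas keep their basic variable. Also, $[\pi]_X\theta$ determines $\pi$, $X$ and $\theta$. It follows that the translation is injective on $\mathrm{Rel}$. We refer to these facts as *readability*. For any $a$ and $r$ they are provable in $\mathrm I\Sigma_1$.

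**Step 2: Choosing $r$ and $a$.** For $t\in\mathcal S$ let $\gamma_t(z)$ be the formula defining $E(t)$. Let $U_t$ be an ω-proof of level 1 given for $\gamma_t$ by Lemma 3.4.

By Proposition 3.6(2), the levels of the $t^*$ do not depend on $a$ or $r$. Hence neither do the sizes of the formulas $\psi^*$, $\psi\in\Phi$. Let $B$ be the conjunction of the following finitely many theorems of PA:

* $(V,E)$ is a model, and is sharp if the second choice of $\mathcal S$ was made;
* the equivalence of Lemma 3.4 for each $\gamma_t$ and $U_t$;
* the universally quantified equations of Proposition 3.6(3), for the operations and levels used in defining the $t^*$, $t\in\mathcal T$.

The sentence $B$ does not depend on $a$ or $r$. Choose $r$ so that $\mathrm I\Sigma_r\vdash B$, and so that $r$ bounds the ranks of the $U_t$ and the sizes of the $\psi^*$.

Next use the recursion theorem to choose $a$ so that, provably in $\mathrm I\Sigma_1$, the list of each $\rho_t$ is generated by the following instruction.

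> Whenever $\chi$ is relevant and $\gamma_t(\#\chi)$ is an instance of the conclusion of some $d\in D(U_t)$, list all derivations of $\chi^*$ having the same ω-inferences as $d$.

This is possible because $\chi^*$ is computed from $\chi$ and $a$. The interpretation is now fixed.

Let $\Lambda$ be the conjunction of the sentences

$$\forall\vec n\,\big(\gamma_t(\#\psi[\vec n/\vec x])\to\forall\vec y\,\psi^*(\vec n,\vec y)\big),$$

where $t\in\mathcal S$, $\psi\in\Phi$, and $\vec x,\vec y$ is a partition of the free variables of $\psi$.

In Steps 3 and 4, and in the first paragraph of Step 5, we reason in $\mathrm I\Sigma_r+\mathrm{Pr}_r(\Lambda)$. Besides the hypothesis $\mathrm{Pr}_r(\Lambda)$, we use only $B$, logic, and syntactic facts provable in $\mathrm I\Sigma_1$. The inductions over $\mathcal T$ and $\Phi$ are external and finite.

**Step 3: What $\rho_t$ proves.** We show that, for $t\in\mathcal S$,

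$$C(\rho_t)=\{\chi^*\mid\chi\in E(t)\}.\tag{4}$$

A correct listed derivation of $\chi^*$ comes from a correct $d\in D(U_t)$. Thus $\gamma_t(\#\chi)\in C(U_t)$, and $\chi\in E(t)$ by $B$. The instances of $\chi^*$ are the translations of the instances of $\chi$, and those instances lie in $E(t)$ by M3.

Conversely, let $\chi\in E(t)$. By $B$ there is a correct $d\in D(U_t)$ whose conclusion has $\gamma_t(\#\chi)$ as an instance. Since $\chi$ is an instance of a member of $\Phi$, the hypothesis $\mathrm{Pr}_r(\Lambda)$ supplies an $\mathrm I\Sigma_r$-derivation of $\gamma_t(\#\chi)\to\chi^*$. So $d$ can be continued to a derivation of $\chi^*$ with no new ω-inferences. This derivation is listed, is correct, and fits $(1,r)$.

**Step 4: What $t^*$ proves.** We establish two statements by induction on $t\in\mathcal T$.

* **(a)** Every implication in $C(t^*)$ either has consequent $\bot$ or is the translation of a relevant formula.
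* **(b)** For relevant $\chi$, $\chi^*\in C(t^*)$ if and only if $\chi\in E(t)$.

The natural operations produce many conclusions that are not translations of relevant formulas. Statement (a) ensures that modus ponens cannot use them to obtain anything relevant.

For variables and constants both statements follow from (4) and readability. Let $t=f(\vec s)$, and put $A=C(f(\vec s^{\,*}))=F_f(C(\vec s^{\,*}))$. We check that $A$ has property (a) and that

$$\chi^*\in A\iff\chi\in F_f(E(\vec s))\qquad\text{for relevant }\chi.\tag{5}$$

*Case $+$.* This is immediate from the induction hypothesis.

*Case $\cdot$.* Let $\beta\in A$. Then $\beta\ne\bot$, and there is $\alpha\in C(s_2^*)$ with $(\alpha\to\beta)\in C(s_1^*)$. By (a) for $s_1$ and readability, $\alpha\to\beta$ is $\psi^*\to\chi^*$ for a relevant formula $\psi\to\chi$. By (b), $(\psi\to\chi)\in E(s_1)$ and $\psi\in E(s_2)$. So $\beta$ is the translation of a member of $F_\cdot(E(s_1),E(s_2))$. Conversely, all such translations lie in $A$, by (b). Both assertions follow.

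*Cases $\mathsf{gen}_x$ and $\mathsf b$.* Here $A$ contains no implications. By readability, either side of (5) requires $\chi$ to have the form $\forall x\psi$. Then $\psi$ and all $\psi[n/x]$ are relevant, and (5) follows by applying (b) to them.

*Cases $!$ and $?$.* For $!$, the set $A$ contains no implications. For $?$, all its members have consequent $\bot$. By readability and the injectivity of $*$ on $\mathcal T$, either side of (5) requires $\chi$ to be $s{:}_X\psi$, respectively $\neg s{:}_X\psi$, with $X$ a set of numerals. Then $\psi$ is relevant, and (5) follows from the equivalence (b) for $s$ and $\psi$.

Now if $t\in\mathcal S$, then $C(t^*)=A\cup C(\rho_t)$. So (a) holds by (4), and (b) follows from (4), (5) and M4. If $t\notin\mathcal S$, then $C(t^*)=A$, and (b) follows from (5) and sharpness.

**Step 5: Removing the hypothesis.** We derive (3) by induction on $\psi\in\Phi$. For predicate atoms it holds by the choice of $P^*$. For $\bot$, $\to$ and $\forall$ it follows from M1. If $\psi$ is $t{:}_X\chi$, then $\psi^*(\vec n)$ says that $(\chi[\vec n/X])^*\in C(t^*)$. By (b) this is equivalent to $\chi[\vec n/X]\in E(t)$, and by M2 to $\psi[\vec n/X]\in V$. Next we derive $\Lambda$. If $\psi[\vec n/\vec x]\in E(t)$, then all its closed instances are in $V$ by M3, so $\forall\vec y\,\psi^*(\vec n,\vec y)$ by (3).

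We have shown that $\mathrm I\Sigma_r\vdash\mathrm{Pr}_r(\Lambda)\to\Lambda$. By Löb's Theorem $\mathrm I\Sigma_r\vdash\Lambda$, and hence $\mathrm I\Sigma_r\vdash\mathrm{Pr}_r(\Lambda)$. So everything derived from that hypothesis, including (3) and (4), is a theorem of PA. ∎

## 8 Completeness

**Theorem 8.1 (Arithmetical completeness).** *Let the logic be FOLP, FOLPb or FOJT45, let $\mathcal{CS}$ be a finite constant specification, and let $\varphi$ be a sentence. The following are equivalent.*

1. *$\vdash_{\mathcal{CS}}\varphi$.*
2. *$\mathrm{PA}\vdash\varphi^*$ for every $\mathcal{CS}$-interpretation.*
3. *$\varphi^*$ is true for every almost natural $\mathcal{CS}$-interpretation of level one.*

*If the logic is FOLP or FOLPb and $\varphi$ is normal, these are also equivalent to:*

4. *$\varphi^*$ is true for every natural $\mathcal{CS}$-interpretation of level one.*

*Proof.* Item 1 implies item 2 by Theorem 5.1. Item 2 implies items 3 and 4 because the theorems of PA are true.

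Suppose $\nvdash_{\mathcal{CS}}\varphi$. Apply Lemma 7.1, with $\mathcal S=\mathcal T$, to the PA-model of Lemma 6.2. Since PA proves $\mathcal{CS}\subseteq V$, (3) shows that the result is a $\mathcal{CS}$-interpretation. Since $\varphi\notin V$, (3) shows that $\varphi^*$ is false. So item 3 fails.

Under the additional assumptions, use Lemma 6.3 and the second choice of $\mathcal S$. The same reasoning shows that item 4 fails. ∎

Taking $\varphi=\bot$, we see that every finite constant specification has a $\mathcal{CS}$-interpretation, even when it contains self-referential formulas such as $c{:}(c{:}P\to P)$. For FOLP and FOLPb it has a natural one.

In the case of FOLP no operation raises the level. So in the interpretations we constructed, every term has level 1, and the ω-rule is never nested.

## 9 How Much of the ω-Rule Is Needed

Let $T$ be a theory in the language of arithmetic that contains PA. An interpretation is *over $T$* if $C(t^*)$ consists of theorems of $T$ for every term $t$. We say that FOLP is *complete over $T$* if, for every finite $\mathcal{CS}$, each sentence not provable from $\mathcal{CS}$ is false under some $\mathcal{CS}$-interpretation over $T$.

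**Theorem 9.1 (Exact strength).** *FOLP is complete over $T$ if and only if $T$ proves every true $\Pi_1$ sentence.*

*Proof.* Suppose $T$ proves all true $\Pi_1$ sentences, and so all true $\Sigma_2$ sentences. Consider the interpretation obtained from Lemmas 6.2 and 7.1. We show by induction on an arbitrary term $t$ that $C(t^*)$ is $\Sigma_2$ and consists of theorems of $T$.

Each $C(\rho_s)$ is $\Sigma_2$, because PA proves (4). Its members are theorems of $T$: if $\chi\in E(s)$, then $T$ proves both $\gamma_s(\#\chi)$ and $\Lambda$. The remaining variables and constants prove nothing. The operations $F_+,F_\cdot,F_{\mathsf{gen}_x},F_!$ preserve $\Sigma_2$ definability, and the first three preserve theoremhood. The members of $F_!(C(s^*))$ are true sentences that are $\Sigma_2$ by the induction hypothesis, so $T$ proves them. The enlarged operations only add some $C(\rho_s)$. Thus the interpretation is over $T$.

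For the converse we use a familiar interpretability argument; compare [6, 10]. Let $\lambda$ be a true $\Pi_1$ sentence in the language $0,S,+,\times$. Let $\sigma$ be the conjunction of $\lambda$ and Robinson's arithmetic, rewritten in pure predicate logic: functions are replaced by their graphs and equality by a congruence, with the corresponding axioms included.

For any interpretation, $\mathrm{PA}\vdash\sigma^*\to\lambda$. Indeed, assuming $\sigma^*$, PA defines by recursion an embedding of the numbers onto an initial segment of the interpreted structure. Bounded formulas are absolute under this embedding, so $\lambda$ passes from that structure to the numbers.

Now $\sigma$ is satisfiable. In any model of $\sigma$, read $t{:}_X\psi$ as $\psi$ universally quantified over its free variables outside $X$. This validates FOLP and makes $p{:}\sigma$ true, so $\neg p{:}\sigma$ is not a theorem. By completeness over $T$, some interpretation over $T$ makes $(p{:}\sigma)^*$ true. Then $T\vdash\sigma^*$, and hence $T\vdash\lambda$. ∎

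The second half of this proof uses nothing specific to ω-proofs. It applies to any arithmetical semantics that treats predicate logic as usual and in which the truth of $(p{:}\sigma)^*$ implies $T\vdash\sigma^*$. For finitary proofs, taking validity to mean provability in PA does not help either.

**Proposition 9.2 (Level zero is incomplete).** *There is a normal sentence, unprovable in FOLP with any constant specification, whose translation PA proves whenever the justification variables denote ω-proofs of level 0.*

*Proof.* Take $\neg p{:}\sigma$ as above, with $\lambda=\mathrm{Con}(\mathrm{PA})$. The reading that showed it unprovable validates every constant specification.

Given an interpretation, choose $r$ at least the rank of $p^*$ such that $\mathrm I\Sigma_r\vdash\sigma^*\to\mathrm{Con}(\mathrm{PA})$. In PA, $(p{:}\sigma)^*$ implies $\mathrm{Pr}_r(\sigma^*)$, and hence $\mathrm{Pr}_r(\mathrm{Con}(\mathrm I\Sigma_r))$. By the formalized second incompleteness theorem it implies $\neg\mathrm{Con}(\mathrm I\Sigma_r)$. But PA proves $\mathrm{Con}(\mathrm I\Sigma_r)$, by (S2). ∎

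Thus one level is necessary and sufficient for FOLP. The other two operations use the whole hierarchy.

**Proposition 9.3 (Barcan and negative introspection raise the level).** *For every $k$ there is an ω-proof $\pi$ of level $k$ such that no ω-proof $\rho$ of level at most $k$ satisfies $F_{\mathsf b}(C(\pi))\subseteq C(\rho)$ or $F_?(C(\pi))\subseteq C(\rho)$.*

*Proof.* Choose a $\Sigma_{2k+1}$ formula $\delta(z,x)$ such that neither $\forall x\delta$ nor $\neg\delta$ defines a $\Sigma_{2k+1}$ relation; a universal $\Sigma_{2k+1}$ formula will do. Take $\pi$ from Lemma 3.4 for $\delta$. By Lemma 3.3, all members of $C(\rho)$ are true.

Under the first inclusion, $\forall x\,\delta(m,x)$ is true exactly when it belongs to $C(\rho)$. Under the second, $\delta(m,n)$ is false exactly when $\neg[\pi]_\emptyset\delta(m,n)$ belongs to $C(\rho)$. Both are impossible, since $C(\rho)$ is $\Sigma_{2k+1}$. ∎

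## 10 The Case of First-Order S4 and Intuitionistic Logic

Let FOS4 be first-order S4 without the Barcan Formula. The *forgetful projection* $\psi^\circ$ replaces each $t{:}_X\chi$ by $\Box\forall\vec y\,\chi^\circ$, where $\vec y$ are the free variables of $\chi$ outside $X$. We use two known results.

* The projection of a theorem of FOLP, with any constant specification, is a theorem of FOS4. Every theorem of FOS4 is the projection of a normal formula provable in FOLP with some finite constant specification [4].
* A sentence is provable in intuitionistic predicate logic if and only if its Gödel translation, obtained by boxing every subformula, is provable in FOS4 [15].

Call a modal sentence $A$ *arithmetically realizable* if there are a normal FOLP formula $\psi$ with $\psi^\circ=A$ and a finite $\mathcal{CS}$ such that $\mathrm{PA}\vdash\psi^*$ for every natural $\mathcal{CS}$-interpretation of level one. This definition asks only that $\psi$ be valid. It does not ask that $\psi$ be derivable in FOLP.

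**Corollary 10.1 (Exact provability semantics).** *A modal sentence is a theorem of FOS4 if and only if it is arithmetically realizable. A first-order sentence is intuitionistically provable if and only if its Gödel translation is arithmetically realizable.*

*Proof.* A theorem of FOS4 is arithmetically realizable by [4] and Theorem 5.1. Conversely, let $\psi$ and $\mathcal{CS}$ witness that $A$ is arithmetically realizable. The universal closure of $\psi$ is a normal sentence satisfying item 4 of Theorem 8.1. Hence $\vdash_{\mathcal{CS}}\psi$, and $A=\psi^\circ$ is a theorem of FOS4. The second statement follows by [15]. ∎

## 11 Future Work

Our completeness theorem assumes a finite constant specification, as does the propositional theorem in [2]. Some restriction is needed in the present semantics, because the conclusions of a single ω-proof have bounded size. It remains to determine which infinite specifications can be treated, and whether the approach of [13] can be combined with ours.

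Natural interpretations validate exactly the provable normal sentences of FOLP and FOLPb, but they also validate further laws such as the commutativity of $+$. We do not know whether the set of all sentences they validate is recursively enumerable.

Finally, the realization problem raised in [9] is not addressed here, but Theorem 8.1 gives it an arithmetical form. A modal sentence has a normal realization provable in FOLPb exactly when it has one that is valid, for some finite $\mathcal{CS}$, under all natural $\mathcal{CS}$-interpretations. In these interpretations $\mathsf b$ is the ω-rule itself.

## References

[1] J. P. Aguilera and D. Fernández-Duque. Verification logic: an arithmetical interpretation for negative introspection. *Advances in Modal Logic* 11, 2016.

[2] S. Artemov. Explicit provability and constructive semantics. *Bulletin of Symbolic Logic* 7:1–36, 2001.

[3] S. Artemov and T. Yavorskaya. On first order logic of proofs. *Moscow Mathematical Journal* 1:475–490, 2001.

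[4] S. Artemov and T. Yavorskaya (Sidon). First-order logic of proofs. Technical Report TR-2011005, CUNY Ph.D. Program in Computer Science, 2011.

[5] G. Boolos. *The Logic of Provability*. Cambridge University Press, 1993.

[6] S. Feferman. Arithmetization of metamathematics in a general setting. *Fundamenta Mathematicae* 49:35–92, 1960.

[7] D. Fernández-Duque and J. J. Joosten. The omega-rule interpretation of transfinite provability logic. arXiv:1302.5393, 2013.

[8] M. Fitting. Possible world semantics for first-order logic of proofs. *Annals of Pure and Applied Logic* 165:225–240, 2014.

[9] M. Fitting and F. Salvatore. First-order justification logic with constant domain semantics. arXiv:1808.09875, 2018.

[10] P. Hájek and P. Pudlák. *Metamathematics of First-Order Arithmetic*. Springer, 1993.

[11] G. Kreisel and A. Lévy. Reflection principles and their use for establishing the complexity of axiomatic systems. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 14:97–142, 1968.

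[12] N. Krupski. On the complexity of the reflected logic of proofs. *Theoretical Computer Science* 357:136–142, 2006.

[13] R. Kuznets and T. Studer. Weak arithmetical interpretations for the Logic of Proofs. *Logic Journal of the IGPL* 24:424–440, 2016.

[14] A. Mkrtychev. Models for the logic of proofs. In *Logical Foundations of Computer Science*, LNCS 1234, pages 266–275. Springer, 1997.

[15] H. Rasiowa and R. Sikorski. *The Mathematics of Metamathematics*. PWN, 1963.

[16] T. Yavorskaya and E. Popova. On semantics of first-order justification logic with binding modalities. arXiv:2512.07994, 2025.
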